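# Elicitable risk measures of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk measure has finite order if it is a function, possibly discontinuous, of a finite-dimensional elicitable functional. Extending the definition of Bellini and Bignozzi (2015), we ask for continuous expected scores, for a unique minimizer under every compactly supported distribution, and for minimizers that stay in a compact set along finite mixtures. We prove that two of their one-dimensional conclusions hold in every dimension. First, a monetary risk measure of finite order is mixture continuous, and it is $\psi$-weakly continuous if the score differences grow at most like $\psi$, locally uniformly in the forecasts. In particular, bounded score differences are impossible for convex risk measures. Second, the expected loss is the only comonotone monetary risk measure of finite order, so that VaR and CVaR have infinite order. On smooth positive densities, where the pair (VaR, CVaR) is elicitable, we show that no scoring function elicits CVaR jointly with finitely many convex risk measures.

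Key-words: Elicitation complexity, robustness, comonotonicity, CVaR, mixture continuity, Borsuk–Ulam theorem.

JEL classification: D81, C44, C13.

## 1 Introduction

A quantity that does not minimize any expected score can often be recovered from one that does, provided that the forecaster reports a few more numbers. The variance, a function of the first two moments, is the classical instance. For a risk measure $\rho$, one looks for a set $A\subseteq\mathbb R^k$, a scoring function $S$ and a function $g$ such that

$$
T(F)=\arg\min_{x\in A}\int S(x,y)\,\mathrm dF(y),\qquad \rho(F)=g(T(F)). \tag{1.1}
$$

The least possible $k$ has been studied under the name of elicitation complexity (see Lambert et al., 2008; Frongillo and Kash, 2021).

The case in which $\rho$ itself is the only report is well understood. Bellini and Bignozzi (2015) required the minimizer in (1.1) to be unique for every compactly supported $F$. They deduced that an elicitable functional is mixture continuous, which excludes Value-at-Risk (VaR). Under convexity, continuity and growth conditions on the score, they proved robustness in the sense of Krätschmer et al. (2014). Using a theorem of Weber (2006), they also showed that, for sufficiently regular scores, elicitable monetary risk measures are shortfalls. The expected loss is the only coherent comonotone example, a fact first proved by Ziegel (2016). Related classifications are due to Wang and Ziegel (2015), Kou and Peng (2016), Delbaen et al. (2016) and Wang and Wei (2020).

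Auxiliary forecasts offer a way around these restrictions. Fissler and Ziegel (2016) proved that Conditional Value-at-Risk (CVaR) is elicitable together with VaR, on distributions with a finite mean and a unique quantile. This solution has three drawbacks. It leaves out distributions with non-unique quantiles, which arise in historical simulation and in other discrete models. Its score differences are unbounded in the realized loss, unlike those available for VaR, and this matters for the robust backtesting discussed by the Basel Committee on Banking Supervision (2012). Finally, it brings back the non-convex risk measure that CVaR was meant to replace.

One may hope that a longer or better list of auxiliary forecasts would remove these drawbacks. After all, the whole distribution can be elicited, without exceptions, by a bounded score (Matheson and Winkler, 1976). We show that finite lists behave quite differently. Say that $\rho$ has *finite order* if (1.1) holds on all compactly supported distributions, with $T$ elicitable in the sense of Definition 3.1 below. That definition extends the one of Bellini and Bignozzi: it asks for continuous expected scores and for unique minimizers that stay in a compact set along finite mixtures. The function $g$ is arbitrary.

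Our first result is that monetary risk measures of finite order are automatically robust. They are weakly continuous on distributions with a common bounded support, and $\psi$-weakly continuous if the score differences grow at most like $\psi$, locally uniformly in the forecasts (Theorem 4.1). It follows that a shortfall has either order one or infinite order, and that the scores for a convex risk measure cannot grow sublinearly. For CVaR, the latter conclusion holds even on Gaussian mixtures (Theorem 4.2). The conflict between convexity and robustness found by Cont et al. (2010) therefore extends to the backtest itself. The difficulty in these results lies in the absence of any hypothesis on $g$. A priori, VaR might be the ratio of two continuous reports that sometimes vanish together.

Our second result is that the expected loss is the only comonotone monetary risk measure of finite order (Theorem 5.1). Coherence is not assumed, and the statement is local. For any other comonotone monetary risk measure and any jointly continuous score, the distributions on $[0,1]$ at which (1.1) holds with a unique minimizer form a set with empty interior (Corollary 5.1). Some restriction on the distributions in the theorem of Fissler and Ziegel is thus unavoidable in every dimension. Our third result concerns smooth positive densities, where their theorem applies. There, no finite vector of convex risk measures that contains CVaR has convex level sets, so no scoring function elicits it (Theorem 5.2). These results concern exact recovery: between any two CVaRs there is a coherent risk measure of order at most three (Example 5.1).

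The closest earlier lower bounds on $k$ assume either an identification function (Frongillo and Kash, 2021; Dearborn and Frongillo, 2020) or a convex score (Finocchiaro et al., 2021). Both assumptions place sets of codimension at most $k$ inside the level sets of $T$. Brehmer and Strokorb (2019) used discontinuity under mixtures to rule out the elicitation of tail indices. Our lower bounds rest only on convexity of level sets and continuity under finite mixtures. The Borsuk–Ulam theorem, used much as in the theory of nonlinear widths (DeVore et al., 1989), bounds the dimension of a family of mixtures whose interior contains a whole level set. Each discontinuity, and each non-unique quantile, then allows us to enlarge such a family by one dimension.

Section 2 fixes the notation. Section 3 develops the dimension argument for general functionals. Section 4 applies it to monetary risk measures, and Section 5 to comonotone ones.

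## 2 Notations and basic definitions

We identify probability measures on $\mathbb R$ with their distribution functions and write $\bar F=1-F$. We denote by $\mathcal M_{1,c}(\mathbb R)$ the compactly supported distributions and by $\mathcal M_1[a,b]$ those supported in $[a,b]$. A class of distributions is *m-convex* if it is closed under mixtures. We write $F\leqslant_{st}G$ if $\bar F\leqslant\bar G$, and $F^h(y)=F(y-h)$.

All distributions describe losses. A functional $\rho:\mathcal M_{1,c}(\mathbb R)\to\mathbb R$ is a *monetary risk measure* if it is increasing for $\leqslant_{st}$ and $\rho(F^h)=\rho(F)+h$. We also regard $\rho$ as a function of bounded random variables on an atomless space. It is then *convex* if it is a convex function, *coherent* if it is also positively homogeneous, and *comonotone* if it is additive on comonotone pairs.

For $\alpha\in(0,1)$, let $\mathrm{VaR}_\alpha(F)$ be the left $\alpha$-quantile $Q_F(\alpha)$. Then

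$$
\mathrm{CVaR}_\alpha(F):=\frac1{1-\alpha}\int_\alpha^1Q_F(u)\,\mathrm du=\min_{t\in\mathbb R}\Big\{t+\frac1{1-\alpha}\int(y-t)^+\,\mathrm dF(y)\Big\}, \tag{2.1}
$$

and the minimizers are exactly the $\alpha$-quantiles (Rockafellar and Uryasev, 2002). We let $\mathrm{CVaR}_0$ be the mean and $\mathrm{CVaR}_1$ the essential supremum. Every convex risk measure respects the increasing convex order (Föllmer and Schied, 2004; Jouini et al., 2006):

$$
\int_s^1Q_F\leqslant\int_s^1Q_G\ \text{ for all }s\in[0,1]\quad\Rightarrow\quad\rho(F)\leqslant\rho(G). \tag{2.2}
$$

In particular, $\rho(F)\geqslant\rho(\delta_0)+\int y\,\mathrm dF(y)$.

A *gauge function* is a continuous $\psi:\mathbb R\to[1,\infty)$. A sequence $F_n$ converges *$\psi$-weakly* to $F$ if $\int f\,\mathrm dF_n\to\int f\,\mathrm dF$ for all continuous $f$ with $f/\psi$ bounded. The choice $\psi\equiv1$ gives weak convergence.

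Let $\mathcal M$ be m-convex and $T:\mathcal M\to\mathbb R^k$. We say that $T$ has *convex level sets* (CxLS) if each set $\{T=x\}$ is m-convex. Given $G_0,\dots,G_n\in\mathcal M$ and a vector $p$ in the simplex $\Delta_n$ of probability weights, put $F_p=\sum_ip_iG_i$. We call $T$ *m-continuous* if all the maps $p\mapsto T(F_p)$ are continuous. The case $n=1$ is the usual mixture continuity. We call $T$ *regular* if it is m-continuous and has CxLS.

## 3 Elicitability in finite dimension

Throughout, $\mathcal M$ is m-convex and $A\subseteq\mathbb R^k$ is locally compact, for instance open or closed. We write $\bar S(x,F)=\int S(x,y)\,\mathrm dF(y)$.

**Definition 3.1.** A functional $T:\mathcal M\to A$ is *elicited* by $S:A\times\mathbb R\to\mathbb R$ if:

a) $\bar S(\cdot,F)$ is finite and continuous for each $F\in\mathcal M$;

b) $T(F)$ is the unique minimizer of $\bar S(\cdot,F)$ for each $F\in\mathcal M$;

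c) $T$ maps the mixtures of any finitely many elements of $\mathcal M$ into a compact subset of $A$.

The score has *growth $\psi$* if for each compact $K\subseteq A$ there is a constant $C_K$ with

$$
|S(x,y)-S(x',y)|\leqslant C_K\,\psi(y)\qquad\text{for all }x,x'\in K,\ y\in\mathbb R.
$$

**Definition 3.2.** The *order* of $\rho$ on $\mathcal M$ is the least $k$ such that $\rho=g\circ T$ on $\mathcal M$, for some elicitable $T$ with values in $\mathbb R^k$ and some function $g$. It is infinite if there is no such $k$. When no class is mentioned, $\mathcal M=\mathcal M_{1,c}(\mathbb R)$.

**Remark 3.1.** A functional that is elicitable on $\mathcal M_{1,c}(\mathbb R)$ in the sense of Bellini and Bignozzi (2015) satisfies a)–c), by their Proposition 3.1 and its proof. Some restriction of this kind is necessary, since a whole distribution can be encoded in one real number (see Frongillo and Kash, 2021).

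The next fact is essentially known (Osband, 1985; Bellini and Bignozzi, 2015; Fissler and Ziegel, 2019).

**Proposition 3.1.** *An elicitable functional is regular.*

*Proof.* If $x$ minimizes $\bar S(\cdot,F)$ and $\bar S(\cdot,G)$, it minimizes their convex combinations, which gives CxLS. The function $\bar S(x,F_p)=\sum_ip_i\bar S(x,G_i)$ is jointly continuous in $(x,p)$. If $p_n\to p$, the points $T(F_{p_n})$ stay in a compact subset of $A$. Each of their limit points minimizes $\bar S(\cdot,F_p)$ and hence equals $T(F_p)$. □

We now introduce the notion on which the paper is built.

**Definition 3.3.** A *cell* consists of distributions $G_0,\dots,G_n\in\mathcal M$ and a non-empty compact convex set $P\subseteq\Delta_n$. Its dimension, interior and boundary $\partial P$ are taken in the affine hull of $P$. A value $x$ is *trapped* in $P$ if the set $\{p\in P:T(F_p)=x\}$ is non-empty and does not meet $\partial P$.

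The distributions $G_i$ need not be affinely independent. A cell of dimension zero has empty boundary, so its only value is trapped. If $T$ is regular, the set in Definition 3.3 is compact and convex.

**Lemma 3.1.** *If $T:\mathcal M\to\mathbb R^k$ is regular and a value is trapped in a cell of dimension $d$, then $d\leqslant k$.*

*Proof.* Let $x$ be the value, and let $p$ be an extreme point of $C=\{q\in P:T(F_q)=x\}$. A small $(d-1)$-sphere centred at $p$ lies in $P$. If $d>k$, the Borsuk–Ulam theorem gives two points $p\pm v$ of this sphere at which $T$ takes the same value. By CxLS that value is $T(F_p)=x$. Thus $p\pm v\in C$, contradicting the choice of $p$. □

The *cone* over a cell $P$ with apex $G\in\mathcal M$ is the cell

$$
\{((1-t)p,\,t):p\in P,\ t\in[0,1]\},
$$

which parametrizes the mixtures $(1-t)F_p+tG$. Its dimension is $\dim P+1$.

**Lemma 3.2.** *Let $T$ be regular and let $x$ be trapped in $P$. Suppose that $G\in\mathcal M$ satisfies*

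$$
T((1-t)F_p+tG)\neq x\qquad\text{for all }p\in P,\ t\in(0,1]. \tag{3.1}
$$

*Then some value is trapped in the cone over $P$ with apex $G$.*

*Proof.* Put $\tau(p,t)=T((1-t)F_p+tG)$. The boundary of the cone consists of the base $t=0$ and of the points given by the compact set $L=\{(p,t):p\in\partial P\text{ or }t=1\}$. By hypothesis $x\notin\tau(L)$. Let $C=\{p\in P:\tau(p,0)=x\}$, fix $p_0\in C$, and let $E$ be the affine hull of $P$. For small $r>0$, the compact convex set

$$
N=\{q\in E:\operatorname{dist}(q,C)\leqslant r\}
$$

lies in $P$, and $\tau(N\times[0,r])$ is disjoint from $\tau(L)$.

Assume that no value is trapped in the cone, and fix $t\in(0,r]$. For $q\in N$, the value $\tau(q,t)$ is attained on the boundary of the cone, and hence on its base. The set

$$
\Phi(q)=\{w\in P:\tau(w,0)=\tau(q,t)\}
$$

is therefore non-empty. By regularity it is compact and convex, and $\Phi$ has a closed graph. By (3.1), $p_0\notin\Phi(q)$.

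Let $\pi:E\to N$ be the radial retraction with centre $p_0$. Apply Kakutani's fixed point theorem to

$$
z\mapsto\pi(z)+p_0-\Phi(\pi(z))
$$

on the compact convex set $N+p_0-P\subseteq E$. We obtain $z=q+p_0-w$ with $q=\pi(z)$ and $w\in\Phi(q)$. If $z\in N$, then $z=q$ and $w=p_0$, which is excluded. Hence $q\in\partial N$ and $z-p_0=\lambda(q-p_0)$ for some $\lambda>1$. This gives $w-p_0=(1-\lambda)(q-p_0)$, so $p_0$ lies on the segment $[q,w]$.

Now let $t\downarrow0$ and pass to a convergent subsequence of the pairs $(q,w)$. In the limit $q\in\partial N$, $w\in P$, $p_0\in[q,w]$ and $\tau(q,0)=\tau(w,0)$. By CxLS this common value is $\tau(p_0,0)=x$. Thus $q\in C$, although $\operatorname{dist}(q,C)=r$. □

A second way of gaining a dimension is to use a contamination that barely moves $T$ but has a substantial effect on $\rho$.

**Proposition 3.2.** *Let $T$ be elicited on $\mathcal M$ by a score of growth $\psi$, and let $\rho=g\circ T$ be m-continuous. Let $H_n\in\mathcal M$ and $u_n\in(0,1)$ satisfy $u_n\int\psi\,\mathrm dH_n\to0$, and let $b\in\mathbb R$. Suppose that for every cell $P$*

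$$
\min_{p\in P}\rho((1-u_n)F_p+u_nH_n)\geqslant b\qquad\text{for all sufficiently large }n. \tag{3.2}
$$

*Then $\rho\geqslant b$ on $\mathcal M$.*

*Proof.* Put $\tau_n(p,t)=T((1-t)F_p+tH_n)$. We first show that for every cell $P$

$$
\sup_{p\in P,\ 0\leqslant t\leqslant u_n}|\tau_n(p,t)-T(F_p)|\to0, \tag{3.3}
$$

adapting the self-calibration argument of Fissler and Ziegel (2019). For small $r>0$, the set $K$ of points of $A$ within distance $r$ of $\{T(F_p):p\in P\}$ is compact. By compactness and uniqueness of the minimizers, there is $\gamma>0$ such that

$$
\bar S(x,F_p)-\bar S(T(F_p),F_p)\geqslant\gamma\qquad\text{if }p\in P,\ x\in A,\ |x-T(F_p)|=r.
$$

If the supremum in (3.3) exceeds $r$, then by m-continuity $|\tau_n(p,t)-T(F_p)|=r$ for some $p$ and some $t\leqslant u_n$. Optimality of $\tau_n(p,t)$ then gives

$$
(1-u_n)\gamma\leqslant u_nC_K\int\psi\,\mathrm dH_n.
$$

Since $\psi\geqslant1$, we have $u_n\to0$, and this inequality fails for large $n$. This proves (3.3).

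Suppose now that $\rho(F)<b$ for some $F$. Then a value $x$ with $g(x)<b$ is trapped in a cell of dimension zero. Among all cells that trap a value $x$ with $g(x)<b$, choose one, $P$, of maximal dimension; this is possible by Lemma 3.1. Replacing $P$ by a small closed convex neighbourhood of $\{p:T(F_p)=x\}$, we may assume that

$$
\max_{p\in P}\rho(F_p)<a<b
$$

for some $a$. Fix $p_0$ with $T(F_{p_0})=x$. By (3.2) and m-continuity of $\rho$, for large $n$ there is $t_n\in(0,u_n)$ such that $x_n=\tau_n(p_0,t_n)$ satisfies $g(x_n)=a$. By (3.3), $x_n\to x$.

Consider the part $0\leqslant t\leqslant u_n$ of the cone over $P$ with apex $H_n$. The value $x_n$ is not attained at $t=0$, where $\rho<a$, or at $t=u_n$, where $\rho\geqslant b$. For large $n$ it is not attained with $p\in\partial P$ either. This follows from (3.3), because the compact set $\{T(F_p):p\in\partial P\}$ does not contain $x$. Hence $x_n$ is trapped in a cell of dimension $\dim P+1$, and $g(x_n)<b$. This contradicts maximality. □

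## 4 Monetary risk measures of finite order

The two monetary axioms allow a single jump to be divided into arbitrarily many smaller jumps, each of which requires a dimension of its own. We shall use the following symmetry. If $\tilde F$ is the image of $F$ under $y\mapsto-y$, then $F\mapsto-\rho(\tilde F)$ is again monetary. It is a function of $T(\tilde F)$, and the corresponding score is $S(x,-y)$.

**Lemma 4.1.** *Let $\rho$ be monetary, $F\in\mathcal M_{1,c}(\mathbb R)$ and $D\in\mathbb R$. Suppose that $\rho$ is a function of a regular $T:\mathcal M\to\mathbb R^k$, where $\mathcal M$ contains $F^h$ for all $h$ between $0$ and $D$. Then*

$$
\lim_{u\downarrow0}\rho((1-u)F+uF^D)=\rho(F).
$$

*Proof.* By symmetry, let $D>0$. For $h\geqslant0$, the function $r(u,h)=\rho((1-u)F+uF^h)$ is increasing in both variables, and $r(u,h+\varepsilon)\leqslant r(u,h)+\varepsilon$ for $\varepsilon>0$. Hence $c(h)=\lim_{u\downarrow0}r(u,h)$ is increasing and continuous, with $c(0)=\rho(F)$.

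Assume that $c(D)>c(0)$. Choose $0=h_0<\dots<h_{k+1}=D$ with $c(h_0)<\dots<c(h_{k+1})$. Then choose $\eta>0$ such that $r(\eta,h_j)<c(h_{j+1})$ for $j=0,\dots,k$, and put

$$
G_j=(1-\eta)F+\eta F^{h_j}.
$$

Every mixture of $G_0,\dots,G_j$ is stochastically dominated by $G_j$, so its risk is below $c(h_{j+1})$. A mixture of $G_0,\dots,G_{j+1}$ with weight $t>0$ on $G_{j+1}$ dominates $(1-t\eta)F+t\eta F^{h_{j+1}}$, so its risk is at least $c(h_{j+1})$. Mixtures of these two kinds therefore never share a value of $T$.

Starting from $G_0$ and applying Lemma 3.2 $k+1$ times, we trap a value in the simplex spanned by $G_0,\dots,G_{k+1}$. This contradicts Lemma 3.1. □

**Theorem 4.1.** *Let $\rho=g\circ T$ be a monetary risk measure, where $T:\mathcal M_{1,c}(\mathbb R)\to\mathbb R^k$ and $g$ is arbitrary.*

*a) If $T$ is regular, then $\rho$ is weakly continuous on $\mathcal M_1[-R,R]$ for every $R$. In particular, $\rho$ is m-continuous.*

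*b) If $T$ is elicited by a score of growth $\psi$, then $\rho$ is $\psi$-weakly continuous on $\mathcal M_{1,c}(\mathbb R)$.*

*Proof.* Let $F_n\to F$ in the relevant sense and fix $\varepsilon>0$. By symmetry it suffices to prove that $\limsup\rho(F_n)\leqslant\rho(F)+\varepsilon$. Take $R>\varepsilon+\max\operatorname{supp}F$, and in case a) take it also larger than the common bound on the supports.

By weak convergence there are positive numbers $d_n\to0$ such that $F_n(y)\geqslant F(y-\varepsilon/2)-d_n$ for all $y$. Let $\kappa=F(\min\operatorname{supp}F+\varepsilon/2)>0$. Whenever $F(y-\varepsilon)>0$ we have $F(y-\varepsilon/2)\geqslant\kappa$. Hence, for large $n$,

$$
F_n(y)\geqslant(1-d_n/\kappa)F^\varepsilon(y)\qquad\text{for all }y. \tag{4.1}
$$

Let $\mu_n$ be the restriction of the measure $F_n$ to $(R,\infty)$. Define a number $u_n$ and a distribution $H_n$ by

$$
u_nH_n=(d_n/\kappa)\delta_R+\mu_n.
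$$

Then $u_n\to0$, $F^\varepsilon\leqslant_{st}H_n$, and

$$
F_n\leqslant_{st}(1-u_n)F^\varepsilon+u_nH_n. \tag{4.2}
$$

Indeed, the required inequality follows from (4.1) for $y<R$, and the two distribution functions agree for $y\geqslant R$.

a) Here $H_n=\delta_R\leqslant_{st}F^{\varepsilon+D}$ for some $D>0$. By (4.2) and Lemma 4.1 applied to $F^\varepsilon$, we obtain $\limsup\rho(F_n)\leqslant\rho(F^\varepsilon)=\rho(F)+\varepsilon$.

b) By Proposition 3.1 and part a), $\rho$ is m-continuous. Since $[R,\infty)$ does not meet the support of $F$, $\psi$-weak convergence gives $\int\psi\,\mathrm d\mu_n\to0$. Hence $u_n\int\psi\,\mathrm dH_n\to0$. Let $b<\limsup\rho(F_n)$, and pass to a subsequence with $\rho(F_n)\geqslant b$. By (4.2) and monotonicity, condition (3.2) holds on the m-convex class

$$
\{G\in\mathcal M_{1,c}(\mathbb R):F^\varepsilon\leqslant_{st}G\},
$$

which contains the $H_n$. Proposition 3.2 gives $\rho(F)+\varepsilon=\rho(F^\varepsilon)\geqslant b$. □

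**Remark 4.1.** Both monetary axioms are needed. The integer part of the mean is monotone, and $\mathbb E[Y]+1_{\{\operatorname{Var}Y>1\}}$ is translation invariant. Both have finite order, and neither is mixture continuous. Finite dimension is needed too: every risk measure is a function of $F$ itself, which is the unique minimizer over $G$ for the bounded score $\int(G(z)-1_{\{y\leqslant z\}})^2e^{-|z|}\,\mathrm dz$.

Bellini and Bignozzi (2015, Example 4.1) exhibited a shortfall with a continuous loss function that is not elicitable. Auxiliary forecasts never help in such cases. As in their paper, we consider increasing loss functions $\ell$ that are negative on $(-\infty,0)$ and positive on $(0,\infty)$, and we set

$$
\rho_\ell(F)=\inf\Big\{m:\int\ell(y-m)\,\mathrm dF(y)\leqslant0\Big\}.
$$

**Corollary 4.1.** *If $\ell$ is constant on some open interval in $(-\infty,0)$ and on some open interval in $(0,\infty)$, then $\rho_\ell$ has infinite order. Otherwise it has order one.*

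*Proof.* Let $\ell=-a$ on $(z_1-\varepsilon,z_1+\varepsilon)$ and $\ell=b$ on $(z_2-\varepsilon,z_2+\varepsilon)$, with $a,b>0$. The risk of $(1-\lambda)\delta_{z_1}+\lambda\delta_{z_2}$ is at most $-\varepsilon$ for $\lambda\leqslant a/(a+b)$, and at least $\varepsilon$ for larger $\lambda$. By Theorem 4.1 the order is infinite.

For the other case we use the score $S(x,y)=\int_0^{y-x}\ell$ of Bellini and Bignozzi (2015, Theorem 4.3). Its expectation is minimized by $\rho_\ell(F)$, which lies in the convex hull of the support of $F$. If there is a second minimizer, then $\int\ell(y-m)\,\mathrm dF(y)$ vanishes at two points $m_1<m_2$. Hence $\ell$ is constant on $[y-m_2,y-m_1]$ for $F$-almost every $y$. These constants are non-zero and have mean zero, so both signs occur, which is the case already treated. □

We turn to robust backtesting of convex risk measures. Part b) below shows that the obstruction does not depend on atoms or on non-unique quantiles.

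**Theorem 4.2.** *a) Suppose that a convex risk measure is a function of a finite-dimensional functional elicited on $\mathcal M_{1,c}(\mathbb R)$ by a score of growth $\psi$. Then $\liminf_{y\to+\infty}\psi(y)/y>0$.*

*b) Let $\mathcal M$ be a non-empty m-convex class of distributions with finite mean that is closed under translations. Let $\rho:\mathcal M\to\mathbb R$ be m-continuous and not smaller than the mean. Then $\rho$ is not a function of any finite-dimensional functional elicited on $\mathcal M$ by a score of growth $\psi$ with $\psi(y)=o(|y|)$ as $|y|\to\infty$.*

*Proof.* a) Suppose that $y_n\to+\infty$ and $\psi(y_n)/y_n\to0$. Then $F_n=(1-1/y_n)\delta_0+(1/y_n)\delta_{y_n}$ converges $\psi$-weakly to $\delta_0$. By (2.2), $\rho(F_n)\geqslant\rho(\delta_0)+1$, which contradicts Theorem 4.1.

b) Suppose otherwise. Fix $F\in\mathcal M$ and let $H_n$ be its translate by $n$. Then $m_n=\int\psi\,\mathrm dH_n=o(n)$. With $u_n=(nm_n)^{-1/2}$ for $n\geqslant2$, we have $u_nm_n\to0$ and $nu_n\to\infty$. The mean of $(1-u_n)F_p+u_nH_n$ tends to $+\infty$ uniformly on every cell, so (3.2) holds for every $b$. Proposition 3.2 gives $\rho(F)=+\infty$, which is impossible. □

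Part b) applies to $\mathrm{CVaR}_\alpha$ on finite Gaussian mixtures. On the same class, $\mathrm{VaR}_\alpha$ is elicited by its usual piecewise linear score, which has growth $\psi\equiv1$.

## 5 Comonotone risk measures

Since $\mathrm{CVaR}_\alpha$ is $\psi$-weakly continuous for $\psi(y)=1+|y|$, Theorem 4.1 does not prevent it from having finite order. The next theorem does.

**Theorem 5.1.** *Let $\rho$ be a comonotone monetary risk measure, and let $\mathcal U$ be a non-empty, m-convex, relatively weakly open subset of $\mathcal M_1[0,1]$. If $\rho$ is a function of a regular $T:\mathcal U\to\mathbb R^k$ on $\mathcal U$, then $\rho$ is the expected loss. In particular, the expected loss is the only comonotone monetary risk measure of finite order.*

*Proof.* Comonotone additivity and monotonicity imply positive homogeneity. Put $h(s)=\rho((1-s)\delta_0+s\delta_1)$, an increasing function with $h(0)=0$ and $h(1)=1$. Writing a loss as a positive combination of indicators of nested events gives the familiar formula

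$$
\rho(F)=\int_0^1h(\bar F(y))\,\mathrm dy \tag{5.1}
$$

for finitely supported $F\in\mathcal M_1[0,1]$. It suffices to prove that $h(s)=s$. The conclusion then extends to $\mathcal M_{1,c}(\mathbb R)$ by scaling, translation and uniform approximation.

The set $\mathcal U$ contains a distribution with finite support in $(0,1)$. By splitting atoms into nearby atoms, we can make its survival function take any prescribed finite set of values in $(0,1)$. Such a distribution remains in $\mathcal U$ under small translations, and under changes within $\mathcal M_1[0,1]$ that are uniformly small in the survival function. In each step below, $F$ is a distribution of this kind.

*Step 1: $h$ is continuous.* Let $s\in[0,1)$. Choose $F$ with $\bar F=s$ on an interval $[y',y'')\subseteq[0,1]$, where $y'$ is an atom. For small $D>0$ and any $u>0$, the survival function of $(1-u)F+uF^D$ is at least $\bar F$ everywhere and exceeds $s$ on $[y',y'+D)$. By (5.1),

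$$
\rho((1-u)F+uF^D)-\rho(F)\geqslant D\,(h(s+)-h(s)).
$$

Lemma 4.1 gives $h(s+)=h(s)$. Left continuity on $(0,1]$ follows in the same way with $D<0$.

*Step 2: $h$ is piecewise affine.* Let $Z$ be the set of points of $(0,1)$ that have no neighbourhood on which $h$ is affine. Suppose that $Z$ is infinite. Then there are $2k+3$ disjoint compact intervals in $(0,1)$ on none of which $h$ is affine. On each of them $h$ is somewhere above, or somewhere below, its chord. We treat the case in which it is above the chord on $k+2$ intervals $J_1,\dots,J_{k+2}$; in the other case the inequalities are reversed.

For small $\varepsilon>0$, the function $h(s)-\operatorname{chord}(s)+\varepsilon s^2$ attains its maximum over $J_j$ at an interior point $\sigma_j$. Hence there is a slope $\lambda_j$ such that

$$
h(s)\leqslant h(\sigma_j)+\lambda_j(s-\sigma_j)-\varepsilon(s-\sigma_j)^2,\qquad s\in J_j.
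$$

Choose $F$ whose survival function takes each value $\sigma_j$, on an interval of length $w_j>0$. For small $v\in\mathbb R^{k+2}$, let $F_{(v)}\in\mathcal U$ be obtained by replacing these values with $\sigma_j+v_j$. The map $v\mapsto F_{(v)}$ is affine, and (5.1) gives

$$
\rho(F_{(v)})<\rho(F)\qquad\text{if }v\neq0\text{ and }\sum_jw_j\lambda_jv_j=0.
$$

Inside this linear subspace, take a small $(k+1)$-dimensional simplex with $0$ in its relative interior. On it, the value $T(F)$ is attained only at $v=0$. This contradicts Lemma 3.1, so $Z$ is finite.

*Step 3: $h$ has no kink.* Suppose that $s\in Z$. By Steps 1 and 2 there are $\eta>0$ and $c\neq0$ such that $t\mapsto h(t)-c|t-s|$ is affine on $[s-\eta,s+\eta]$. Choose $F$ with $\{\bar F=s\}=[y',y'')$. For a non-degenerate interval $I=[a,b]\subset(y',y'')$, define $G_I$ by

$$
\bar G_I=\begin{cases}s+\eta&\text{on }[y',a),\\ s&\text{on }[a,b),\\ s-\eta&\text{on }[b,y''),\\ \bar F&\text{elsewhere.}\end{cases}
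$$

After decreasing $\eta$, all the $G_I$ are distributions in $\mathcal U$. On their mixtures $H$, the risk $\rho(H)$ is the sum of an affine function of $H$ and of

$$
c\int_{y'}^{y''}|\bar H(y)-s|\,\mathrm dy.
$$

If two such mixtures $H,H'$ have the same value of $T$, then by CxLS $\rho$ is constant on the segment joining them. The integral is then affine on that segment, which forces

$$
(\bar H-s)(\bar H'-s)\geqslant0\qquad\text{almost everywhere on }[y',y''). \tag{5.2}
$$

We construct intervals $I_0\supset I_1\supset\cdots$ such that, for each $d$, some value $x_d$ is trapped in the simplex spanned by $G_{I_0},\dots,G_{I_d}$. Any $I_0$ will do. Given $I_d$ and $x_d$, divide $I_d$ into its left, middle and right thirds $I^-$, $I^\circ$, $I^+$. On the interior of $I^\circ$, the survival functions of $G_{I_0},\dots,G_{I_d}$ all equal $s$. Mixing in $G_{I^-}$ with any positive weight makes the survival function smaller than $s$ there. Mixing in $G_{I^+}$ instead makes it larger than $s$.

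By (5.2), the value $x_d$ cannot be attained by mixtures of both kinds. Hence (3.1) holds for at least one of the apexes $G_{I^-}$ and $G_{I^+}$. Let $I_{d+1}$ be the corresponding third. Lemma 3.2 provides $x_{d+1}$. When $d=k+1$, we contradict Lemma 3.1.

Thus $Z$ is empty and $h$ is affine on $(0,1)$. By Step 1, $h(s)=s$. □

Because the theorem is local, condition c) of Definition 3.1 can be dropped for jointly continuous scores.

**Corollary 5.1.** *Let $\rho$ be a comonotone monetary risk measure other than the expected loss. Let $A\subseteq\mathbb R^k$ be locally compact, $S:A\times[0,1]\to\mathbb R$ continuous, and $g:A\to\mathbb R$ arbitrary. Consider the set of $F\in\mathcal M_1[0,1]$ for which $\bar S(\cdot,F)$ has a unique minimizer $T(F)$ and $g(T(F))=\rho(F)$. This set has empty interior in the weak topology of $\mathcal M_1[0,1]$.*

*Proof.* Suppose that it contains a non-empty open set $\mathcal W$. For compact $K\subseteq A$, put $\mathcal W_K=\{F\in\mathcal W:T(F)\in K\}$. The function $\bar S$ is jointly continuous. If $F_n\in\mathcal W_K$ converges to $F\in\mathcal W$, every limit point of $T(F_n)$ therefore minimizes $\bar S(\cdot,F)$ and equals $T(F)$. So $\mathcal W_K$ is closed in $\mathcal W$, and $T$ is continuous on it.

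The set $A$ is a countable union of compact sets. By Baire's theorem, some $\mathcal W_K$ contains a non-empty open set $\mathcal U$, which we may take to be m-convex. On $\mathcal U$ the functional $T$ is regular, contradicting Theorem 5.1. □

Step 3 uses distributions with non-unique quantiles, as it must in view of Fissler and Ziegel (2016). We now show that, even without such distributions, VaR cannot be replaced by convex risk measures. Let $\mathcal M_s$ be the m-convex class of distributions on $[0,1]$ with a strictly positive density in $C^\infty[0,1]$.

**Theorem 5.2.** *Let $T=(\rho_1,\dots,\rho_k)$ be a vector of convex risk measures.*

*a) For each $\alpha\in(0,1)$ there are $F,G\in\mathcal M_s$ with $T(F)=T(G)$ and $\mathrm{VaR}_\alpha(F)\neq\mathrm{VaR}_\alpha(G)$.*

*b) Let $\rho=\int\mathrm{CVaR}_\beta\,\mu(\mathrm d\beta)$, where $\mu$ is a probability measure on $[0,1]$ with $\mu((0,1))>0$. If $T$ has CxLS on $\mathcal M_s$, then $\rho$ is not a function of $T$ on $\mathcal M_s$.*

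*In particular, no finite vector of convex risk measures that contains $\mathrm{CVaR}_\alpha$, $\alpha\in(0,1)$, is the unique minimizer of an expected score on $\mathcal M_s$.*

*Proof.* a) The quantile functions of the elements of $\mathcal M_s$ are the increasing smooth diffeomorphisms of $[0,1]$. Let $R(Q)$ be the value of $T$ at the distribution with quantile function $Q$. That distribution is the law of $Q(U)$ for a uniform $U$, so each coordinate of $R$ is convex in $Q$.

Consider all maps $t\mapsto R(Q+\sum_jt_jv_j)$, with finitely many $v_j\in C_c^\infty(0,1)$ and $t$ near zero. Let $d\leqslant k$ be the largest rank of the differential of such a map at a point of differentiability. Choose $Q$ and $v_1,\dots,v_d$ for which the differential $\Lambda$ at $0$ exists and has rank $d$. Choose a linear map $\pi:\mathbb R^k\to\mathbb R^d$ with $\pi\Lambda=\mathrm{id}$. The case $d=0$ is allowed.

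Fix $\beta\in(\alpha,1)$ and $v\in C_c^\infty(0,\beta)$ with $v(\alpha)=1$. The norm $\theta=\|v\|_{L^1}$ can be made as small as we wish. Near the origin of $\mathbb R^d\times\mathbb R$, put

$$
f(t,s)=R\Big(Q+\sum_jt_jv_j+sv\Big).
$$

The coordinates of $f$ are convex, so $f$ is Lipschitz near the origin. Moreover, $|\int_z^1v|\leqslant(1-z)\theta/(1-\beta)$ for all $z\in[0,1]$. By (2.2) and translation invariance, $f$ is therefore $C\theta$-Lipschitz in $s$, with $C=\sqrt k/(1-\beta)$.

As $(t,s)\to0$, every limit of subgradients of $f_i(\cdot,s)$ at $t$ is a subgradient of $f_i(\cdot,0)$ at $0$, and hence is its gradient. On a small box, $t\mapsto\pi f(t,s)-t$ is therefore $\frac12$-Lipschitz for each $s$. Consequently $(t,s)\mapsto(\pi f(t,s),s)$ is a bi-Lipschitz map between open sets. Its inverse has the form $(r,s)\mapsto(t(r,s),s)$, where

$$
|t(r,s)-t(r,s')|\leqslant2\|\pi\|C\theta\,|s-s'|. \tag{5.3}
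$$

The Lipschitz map $\hat f(r,s)=f(t(r,s),s)$ satisfies $\pi\hat f(r,s)=r$. Bi-Lipschitz maps preserve null sets. By Rademacher's theorem, the chain rule and the maximality of $d$, the differential of $\hat f$ thus has rank at most $d$ almost everywhere. Since $D_r\hat f$ already has rank $d$, at almost every point $\partial_s\hat f=(D_r\hat f)w$ for some $w\in\mathbb R^d$. Applying $\pi$ gives $w=0$. Hence $\hat f$ does not depend on $s$ on a small box around $(r_0,0)$, where $r_0=\pi f(0,0)$.

For small $s$, the quantile functions $Q_s=Q+\sum_jt_j(r_0,s)v_j+sv$ therefore all have the same value of $R$. On the other hand, (5.3) gives

$$
|Q_s(\alpha)-Q(\alpha)|\geqslant|s|\Big(1-2\|\pi\|C\theta\sum_j|v_j(\alpha)|\Big).
$$

For small $\theta$, this is positive whenever $s\neq0$.

b) Let $\alpha\in(0,1)$ belong to the support of $\mu$, and take $F,G$ as in a). Their $\beta$-quantiles are unique, and they differ for all $\beta$ near $\alpha$. By (2.1),

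$$
\mathrm{CVaR}_\beta\big(\tfrac12F+\tfrac12G\big)\geqslant\tfrac12\mathrm{CVaR}_\beta(F)+\tfrac12\mathrm{CVaR}_\beta(G)
$$

for $\beta\in(0,1)$, and equality holds for $\beta\in\{0,1\}$. The inequality is strict for $\beta$ near $\alpha$, because the two minimization problems have no common solution. Integrating, we see that $\rho$ is not constant on the segment from $F$ to $G$. By CxLS, $T$ is constant on it. □

Our last example marks the limits of these results. The linear growth in Theorem 4.2 is attained, and finite order is compatible with being coherent and at least as conservative as CVaR. The risk measure below is of the divergence type studied by Ahmadi-Javid (2012). Its score follows the construction for Bayes risks in Fissler and Ziegel (2016) and Frongillo and Kash (2021).

**Example 5.1.** Let $0<\alpha<\beta<1$ and $c=1/(1-\beta)$. Write $\operatorname{Ent}(p)=-p\log p-(1-p)\log(1-p)$, and choose $\kappa>0$ so small that

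$$
\gamma:=(1-\alpha)\,c\operatorname{Ent}\Big(\frac1{c(1-\alpha)}\Big)-\kappa>0.
$$

For $t\in\mathbb R$ and $s\geqslant0$, define

$$
L(t,s,y)=\max_{0\leqslant w\leqslant c}\big\{t+w(y-t)+s\,(c\operatorname{Ent}(w/c)-\kappa)\big\}.
$$

This equals $t-\kappa s+cs\log(1+e^{(y-t)/s})$ for $s>0$, and $t+c(y-t)^+$ for $s=0$. Let $\bar L(t,s,F)$ be its expectation and $\rho(F)=\inf_{t,s}\bar L(t,s,F)$.

Taking $s=0$ gives $\rho\leqslant\mathrm{CVaR}_\beta$. Taking $w=1/(1-\alpha)$ on an upper tail event of probability $1-\alpha$, and $w=0$ elsewhere, gives

$$
\bar L(t,s,F)\geqslant\mathrm{CVaR}_\alpha(F)+\gamma s. \tag{5.4}
$$

Hence $\mathrm{CVaR}_\alpha\leqslant\rho\leqslant\mathrm{CVaR}_\beta$. The function $L$ is continuous, jointly sublinear and increasing in $y$, and $L(t+h,s,y+h)=L(t,s,y)+h$. Therefore $\rho$ is coherent. By (5.4) and the bound $L\geqslant t+c(y-t)^+-\kappa s$, minimizers exist and stay bounded as $F$ ranges over $\mathcal M_1[-R,R]$.

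The minimizer is unique. Otherwise there would be a segment of minimizers, along which $L(\cdot,\cdot,y)$ is affine for $F$-almost every $y$. If the segment lies in $\{s=0\}$, then $F$ has no mass near its midpoint $t$. The right derivative of $\bar L$ in $s$ at $(t,0)$ is then $-\kappa<0$, which is impossible. If $s>0$ in the interior of the segment, strict convexity of $\log(1+e^z)$ makes $(y-t)/s$ constant there. This can happen for only one $y$, so $F=\delta_y$. Then $\rho(F)=y$, and (5.4) forces $s=0$, again a contradiction.

Finally, on $A=\mathbb R\times[0,\infty)\times\mathbb R$ consider

$$
S((t,s,r),y)=e^{-r}\,(L(t,s,y)-r-1).
$$

For fixed $(t,s)$, the expected score has its unique minimum at $r=\bar L(t,s,F)$, with value $-e^{-\bar L(t,s,F)}$. Thus $S$ elicits the minimizer of $\bar L$ together with $\rho$. The coherent risk measure $\rho$ has order at most three, with a score of growth $1+|y|$.

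With finitely many auxiliary forecasts, then, a coherent risk measure close to CVaR can be elicited under every compactly supported distribution. Apart from the expected loss, no monetary risk measure elicited in this way is comonotone, and no convex one has bounded score differences.
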